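\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}

\title{Identifiability for branching processes with unobserved seeds:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of annual plants with a seed bank can be described by a five-type branching process with immigration, whose two seed types are not observed. For Poisson distributions, Lar\'edo, David and Garnier found which parameters are identifiable from any given number of generations. We give a short proof of their theorem. Up to explicit binomial factors, the probability of a record of observations is the probability of the same germination counts in a plot where seeds are sown from outside and plants do not reproduce. In such a plot these counts are independent Poisson variables, and the identifiable parameters are read from their means. No filtering and no limit theorem are needed. The same identity shows that these parameters remain identifiable for arbitrary distributions with finite positive means.
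\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 62M09; secondary 60J85, 92D40.\\
\emph{Keywords.} Identifiability, incomplete data, multitype branching processes, seed bank.

\section{Introduction}

An annual plant can vanish from a site for several years and then return from seeds buried in the soil. Field surveys count the plants but rarely the seeds. Before fitting a demographic model to such counts, one needs to know which combinations of its parameters they determine.

\citet{LDG} settled this question for a branching model of feral oilseed rape with Poisson offspring, immigration and initial counts. Their Theorem 4.1 gives the distribution of the observed process. Their Theorem 4.2, which rests on it, lists the identifiable parameters according to the length of the survey. Estimating equations and Bayesian methods for such data were developed in \citet{David}. A related identifiability problem, for a stationary population of juveniles and adults, is treated by the method of moments in \citet{BMW}.

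The only earlier proof of these two theorems that we know is the original one. It first computes the conditional distribution of the hidden seeds given the observed past. This takes an induction in which several conditional independence properties are checked at each step (their Proposition 4.1 and Appendix A.3). Identifiability is then obtained through the limit of the log-likelihood and Kullback--Leibler divergences (their Appendix A.4).

The source of the difficulty is that observed plants produce hidden seeds. We remove this feedback instead of following it through time. In the probability of one fixed record, the numbers of mature plants are constants. The seeds can therefore be treated as independent batches sown from outside, and it is enough to know when a single seed germinates. The conditional distribution of the hidden seeds is never computed. This reduction does not use the Poisson assumption, so it also gives identifiability for general distributions.

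The tools are classical. Deleting some factors from a joint distribution is the g-formula, or truncated factorization, of causal inference (\citealp{Robins,Pearl}). That independent delays turn a Poisson input into a Poisson output is familiar from infinite-server queues (\citealp{Mirasol}). \citet{Bracher} splits Poisson cohorts by date of first observation to study identifiability for under-reported counts, and \citet{Kirchner} describes the branching structure of linear Poisson autoregressions. Our proof shares with \citet{LDG} the Poisson splitting property and the final elimination; the recursion in (\ref{eq:rec}) is theirs. Their results on the asymptotics of estimators are not revisited.

Section \ref{sect:mod} defines the model and states the reduction (Proposition \ref{prop:sow}). Section \ref{sect:poisson} contains the two theorems, on the distribution of the observations (Theorem \ref{theo:law}) and on identifiability (Theorem \ref{theo:id}). Section \ref{sect:general}, which is not needed for them, removes the Poisson assumption. Proofs not given in the text are in the Appendix.

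\section{Model and preliminary results}\label{sect:mod}

\subsection{The life cycle}
In year $i\in\NN=\{0,1,\dots\}$, there are $S_i$ old seeds in the seed bank and $T_i$ new seeds on the ground. An old seed stays in the bank until the next year with probability $a$, germinates with probability $b$, and otherwise dies. A new seed enters the bank with probability $a'$, germinates with probability $b'$, and otherwise dies. Germination produces $R_i$ rosettes. Each survives the winter with probability $c$, and each of the $V_i$ survivors matures with probability $d$. Each of the $F_i$ mature plants sheds a number of seeds with distribution $G$ and dies. These seeds, together with a number of immigrant seeds with distribution $\mu$, make up $T_{i+1}$.

The observations are
\[
Y_{0:n}=(Y_0,\dots,Y_n),\qquad Y_i=(R_i,V_i,F_i).
\]
A function of the parameters is \emph{identifiable} if it is determined by the distribution of $Y_{0:n}$. Observing several independent copies of the population does not change this notion, so we consider only one.

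\subsection{Notations and assumptions}
We write $\mathcal P$, $\mathcal B$, $\mathcal M$ for the Poisson, binomial and multinomial distributions, and $\star$ for convolution. In $\mathcal M$, the count of dead seeds is left out. Set
\begin{align*}
p(s',r\mid s,t)&=\big(\mathcal M(s;a,b)\star\mathcal M(t;a',b')\big)(s',r),\\
q(v,f\mid r)&=\mathcal B(r;c)(v)\,\mathcal B(v;d)(f).
\end{align*}
The first assumption says that individuals and immigration act independently. It defines the Markov chain of \citet{LDG}; the kernel $p$ is the product of their $p_1$ and $p_3$.

\begin{assumption}\label{ass:dyn}
The pair $(S_0,T_0)$ has distribution $\nu$. For $i=0,1,\dots$, the variables $(S_{i+1},R_i)$, $(V_i,F_i)$ and $T_{i+1}$ are drawn in this order. Given all earlier draws, their distributions are respectively $p(\cdot\mid S_i,T_i)$, $q(\cdot\mid R_i)$ and $G^{\star F_i}\star\mu$.
\end{assumption}

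\begin{assumption}\label{ass:par}
The probabilities $a,b,a',b',c,d$ lie in $(0,1)$, with $a+b\le1$ and $a'+b'\le1$. The means $\sigma,\tau,m,u$ of $S_0,T_0,G,\mu$ are finite and positive.
\end{assumption}

Let $\theta=(\sigma,\tau,a,b,a',b',u,m)$, and put
\begin{equation}\label{def:w}
\kappa=\frac{a'b}{b'},\qquad w_0=1,\qquad w_k=\kappa a^{k-1}\quad(k\ge1).
\end{equation}
For $\mathbf f=(f_0,\dots,f_{n-1})\in\NN^n$ and $0\le i\le n$, define
\begin{align}
c_i=c_i(\theta)&=b\sigma a^i+b'\tau w_i+b'u\sum_{k=0}^{i-1}w_k,\label{def:c}\\
\lambda_i(\mathbf f)&=c_i+b'm\sum_{j=1}^{i}w_{i-j}f_{j-1}.\label{def:lambda}
\end{align}
These are the quantities $c_i(\theta)$ and $\Lambda_i$ of \citet{LDG}. Note that $\lambda_i(\mathbf f)$ involves only $f_0,\dots,f_{i-1}$.

\subsection{Preliminary results: a sowing experiment}
Fix $\mathbf f\in\NN^n$. Consider a plot that starts with $(S_0,T_0)\sim\nu$ and in which rosettes are counted and then removed. In each year $j=1,\dots,n$, an experimenter sows $T_j\sim G^{\star f_{j-1}}\star\mu$ new seeds, independently of the past. Seeds behave as before. Let $\QQ_{\mathbf f}$ and $\EE_{\mathbf f}$ denote probability and expectation for this experiment, and $\PP$ and $\EE$ those for the wild population.

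\begin{proposition}\label{prop:sow}
Assume (A\ref{ass:dyn}), (A\ref{ass:par}). Let $y_i=(r_i,v_i,f_i)\in\NN^3$ for $0\le i\le n$, and $\mathbf f=(f_0,\dots,f_{n-1})$. Then
\begin{equation}\label{eq:sow}
\PP(Y_{0:n}=y_{0:n})=\QQ_{\mathbf f}(R_{0:n}=r_{0:n})\prod_{i=0}^n q(v_i,f_i\mid r_i).
\end{equation}
Moreover, $\EE_{\mathbf f}R_i=\lambda_i(\mathbf f)$ for $0\le i\le n$.
\end{proposition}

See Appendix \ref{app:sow} for the proof.

\begin{remark}
The experiment is not the wild population conditioned on $F_{0:n-1}=\mathbf f$. That conditioning would force $R_i\ge f_i$, whereas $\QQ_{\mathbf f}$ does not. In (\ref{eq:sow}), this constraint is carried by the factors $q$.
\end{remark}

\section{Incomplete observations in the Poisson case}\label{sect:poisson}

\subsection{Distribution of the observed process}

\begin{assumption}\label{ass:poi}
$\nu=\mathcal P(\sigma)\otimes\mathcal P(\tau)$, $G=\mathcal P(m)$ and $\mu=\mathcal P(u)$.
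\end{assumption}

We need the usual splitting property (\citealp{Kingman}).

\begin{lemma}\label{lem:split}
If a $\mathcal P(\lambda)$ number of objects are placed independently in classes $1,\dots,l$ with probabilities $\pi_1,\dots,\pi_l$, the class sizes are independent Poisson variables.
\end{lemma}

Indeed, their joint generating function is $\exp\{\lambda(\sum_k\pi_kz_k-1)\}=\prod_k\exp\{\lambda\pi_k(z_k-1)\}$.

\begin{theorem}[\citealp{LDG}, Theorem 4.1]\label{theo:law}
Under (A\ref{ass:dyn})--(A\ref{ass:poi}), with the notations of Proposition \ref{prop:sow},
\begin{equation}\label{eq:law}
\PP(Y_{0:n}=y_{0:n})=\prod_{i=0}^n\mathcal P(\lambda_i(\mathbf f))(r_i)\,q(v_i,f_i\mid r_i).
\end{equation}
The factor of index $i$ is $\PP(Y_i=y_i\mid Y_{0:i-1}=y_{0:i-1})$ whenever the conditioning event has positive probability.
\end{theorem}

\begin{proof}
Under $\QQ_{\mathbf f}$, the batch sizes $S_0,T_0,\dots,T_n$ are independent Poisson variables. Sort the seeds of each batch by their year of germination, with one more class for those that have not germinated by year $n$. By Lemma \ref{lem:split}, the class sizes of all the batches are independent Poisson variables. The counts $R_0,\dots,R_n$ are sums over disjoint sets of classes, so they are independent and Poisson too. Proposition \ref{prop:sow} gives their means, and then (\ref{eq:law}). The last statement follows on dividing the formula for $n=i$ by the formula for $n=i-1$.
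\end{proof}

\subsection{Identifiable parameters}
Define
\[
\psi_n(\theta)=
\begin{cases}
c_0=b\sigma+b'\tau,& n=0,\\
(b'm,\;c_0,\;c_1),& n=1,\\
(\kappa,\;b'm,\;c_0,\;c_1,\;c_2),& n=2,\\
\big(a,\;\kappa,\;b'm,\;b'u,\;b\sigma+b'\tau,\;(\kappa-a)b'\tau\big),& n\ge3.
\end{cases}
\]
We state the main theorem as an equivalence, so that it also says that nothing more is identifiable.

\begin{theorem}[\citealp{LDG}, Theorem 4.2]\label{theo:id}
Assume (A\ref{ass:dyn})--(A\ref{ass:poi}), and let $n\ge0$. Two values of $(c,d,\theta)$ give the same distribution to $Y_{0:n}$ if and only if they give the same value to $(c,d,\psi_n(\theta))$. In particular, for $n\ge3$, the identifiable part of $\theta$ is
\begin{enumerate}
\item $\big(a,\frac{a'b}{b'},b'm,b'u,b\sigma,b'\tau\big)$ when $a\ne\frac{a'b}{b'}$;
\item $\big(a=\frac{a'b}{b'},b'm,b'u,b\sigma+b'\tau\big)$ when $a=\frac{a'b}{b'}$.
\end{enumerate}
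\end{theorem}

Appendix \ref{app:id} contains the proof. Since the statement compares two arbitrary parameter values, it applies to any parameter set, compact or not.

\begin{remark}
Parameter sets whose boundary contains zero means are covered as well. The positivity of $\sigma,\tau,m,u$ is used only through $c_0>0$ and, for $n\ge2$, $b'm>0$. The proof reads these two numbers from the distribution before using their positivity. It is therefore enough that one of the two values being compared has positive means.
\end{remark}

\section{Study without the Poisson assumption}\label{sect:general}

\citet{LDG} examined negative binomial offspring and immigration by simulation. Formula (\ref{eq:law}) is no longer available there, but Proposition \ref{prop:sow} is, and it suffices for identifiability.

\begin{proposition}\label{prop:general}
Under (A\ref{ass:dyn}) and (A\ref{ass:par}) alone, with $\nu$, $G$ and $\mu$ unknown, the distribution of $Y_{0:n}$ determines $(c,d,\psi_n(\theta))$.
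\end{proposition}

This is proved in Appendix \ref{app:general}. The converse does not extend. For instance, if $S_0=T_0=1$, then $\PP(R_0=2)=bb'$, which is not a function of $c_0=b+b'$.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:sow}}\label{app:sow}
By (A\ref{ass:dyn}), the probability that $S_{0:n+1}=s_{0:n+1}$, $T_{0:n}=t_{0:n}$ and $Y_{0:n}=y_{0:n}$ is
\[
\Big[\nu(s_0,t_0)\prod_{j=1}^n(G^{\star f_{j-1}}\star\mu)(t_j)\prod_{i=0}^n p(s_{i+1},r_i\mid s_i,t_i)\Big]\;\prod_{i=0}^n q(v_i,f_i\mid r_i).
\]
The bracket is the probability of $(s_{0:n+1},t_{0:n},r_{0:n})$ under $\QQ_{\mathbf f}$. Summing over $s_{0:n+1}$ and $t_{0:n}$ gives (\ref{eq:sow}).

In the experiment, a seed of the batch $S_0$ germinates in year $i$ with probability $a^ib$. A seed of the batch $T_j$ germinates in year $j+k$ with probability $b'$ if $k=0$ and $a'a^{k-1}b$ if $k\ge1$, that is, with probability $b'w_k$. Adding the mean contributions of the batches,
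\[
\EE_{\mathbf f}R_i=\sigma a^ib+\tau b'w_i+\sum_{j=1}^i(mf_{j-1}+u)\,b'w_{i-j}=\lambda_i(\mathbf f).\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{theo:id}}\label{app:id}
Consider the list of the coefficients of the affine functions $\lambda_0,\dots,\lambda_n$,
\[
L_n=(c_0,\dots,c_n;\;b'mw_0,\dots,b'mw_{n-1}).
\]

\emph{The distribution of $Y_{0:n}$ and $(c,d,L_n)$ determine each other.} One direction is (\ref{eq:law}). For the other, $c_0=\EE R_0$, $c=\EE V_0/\EE R_0$ and $d=\EE F_0/\EE V_0$. For $1\le i\le n$, Theorem \ref{theo:law} gives
\begin{align*}
\EE\big(R_i\mid Y_0=(0,0,0),\ Y_j=(0,0,0)\text{ for }0<j<i\big)&=c_i,\\
\EE\big(R_i\mid Y_0=(1,1,1),\ Y_j=(0,0,0)\text{ for }0<j<i\big)&=c_i+b'mw_{i-1}.
\end{align*}
Both conditioning events have positive probability by (\ref{eq:law}), since $c_0,c,d>0$.

\emph{The lists $L_n$ and $\psi_n(\theta)$ determine each other.} The second part of $L_n$ consists of the first $n$ terms of the positive sequence
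\[
b'm,\quad b'm\,\kappa,\quad b'm\,\kappa a,\quad b'm\,\kappa a^2,\quad\dots
\]
Knowing them amounts to knowing $b'm$ if $n=1$, $(b'm,\kappa)$ if $n=2$, and $(b'm,\kappa,a)$ if $n\ge3$. This settles $n\le2$. Let $n\ge3$. Since $w_1-aw_0=\kappa-a$ and $w_{k+1}=aw_k$ for $k\ge1$, definition (\ref{def:c}) gives
\begin{equation}\label{eq:rec}
\begin{aligned}
c_0&=b\sigma+b'\tau,\\
c_1-ac_0&=b'u+(\kappa-a)b'\tau,\\
c_{i+1}-ac_i&=(1-a+\kappa)\,b'u\qquad(i\ge1).
\end{aligned}
\end{equation}
Here $1-a+\kappa>0$. Hence, given $a$ and $\kappa$, the vectors $(c_0,\dots,c_n)$ and $\big(b'u,\,b\sigma+b'\tau,\,(\kappa-a)b'\tau\big)$ determine each other. This proves the equivalence.

Finally, let $n\ge3$. If $a\ne\kappa$, the last two coordinates of $\psi_n$ amount to $(b\sigma,b'\tau)$. If $a=\kappa$, the last coordinate is zero. These are cases 1 and 2.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:general}}\label{app:general}
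The passage from $L_n$ to $\psi_n(\theta)$ above is pure algebra, so it is enough to recover $(c,d,L_n)$. As before, $c=\EE V_0/\EE R_0$ and $d=\EE F_0/\EE V_0$, so $q$ is known. Take $f_n=0$ and $v_i=f_i$ in (\ref{eq:sow}). Since $q(f,f\mid r)>0$ for $r\ge f$, we recover $\QQ_{\mathbf f}(R_{0:n}=r_{0:n})$ whenever $r_i\ge f_i$ for all $i<n$.

For $\mathbf f=\mathbf 0$, this is the whole distribution of $R_{0:n}$ under $\QQ_{\mathbf 0}$, which gives $c_i=\EE_{\mathbf 0}R_i$ for $0\le i\le n$.

For $n\ge1$ and $\mathbf f=\mathbf e=(1,0,\dots,0)$, it is the distribution of $R_{0:n}$ under $\QQ_{\mathbf e}$ restricted to $\{R_0\ge1\}$. Experiment $\mathbf e$ is obtained from experiment $\mathbf 0$ by sowing in year $1$ one more independent batch, whose size has distribution $G$. This batch leaves $R_0$ unchanged and adds on average $b'mw_{i-1}$ to $R_i$. Therefore, for $1\le i\le n$,
\[
\EE_{\mathbf e}\big(R_i\mathbf 1_{\{R_0\ge1\}}\big)-\EE_{\mathbf 0}\big(R_i\mathbf 1_{\{R_0\ge1\}}\big)=b'mw_{i-1}\,\QQ_{\mathbf 0}(R_0\ge1).
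\]
The last probability is known, and it is positive because $\EE_{\mathbf 0}R_0=c_0>0$. This determines the rest of $L_n$.\hfill$\square$

\end{document}
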